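\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Positional LSH Is Complete:\\ Which Biases Reduce to Regular Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wolfson and Wagner used locality-sensitive hashing (LSH) of token positions to reduce ALiBi-biased attention to regular, unbiased attention. We determine which biases admit such a reduction. For an arbitrary bias matrix, polylogarithmically many calls to regular attention suffice if and only if the bias has an approximate positional LSH scheme. This is a random sum of few weighted block masks that covers each entry of the bias with constant probability and exceeds it by a polylogarithmic factor at most in expectation. Necessity holds for all black-box reductions, including randomized and adaptive ones with exact real arithmetic. Reductions that tolerate inexact answers correspond to schemes with nonnegative weights. We use the characterization to bound the cost of such reductions for all convex and concave decays. For $e^{-|i-j|^p}$ on unrestricted inputs of length $n$, it is $\widetilde\Theta(n^{p/2})$ calls for every $p\in(0,2]$ except $p=1$, which is ALiBi. Power-law biases reduce to regular attention over every metric on the positions.
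\end{abstract}

\section{Introduction}

Transformers receive positional information through embeddings, masks and biases. Algorithmically, block masks are the simplest of these. They split the input into independent pieces, so any routine for regular attention handles them. A bias changes every attention weight separately, and it is not clear when such a routine is of any use.

Wolfson and Wagner \cite{WW26} showed that it is useful for ALiBi \cite{PSL22}. The ALiBi matrix is the expectation of a random block mask obtained by hashing positions, so regular attention over sampled masks approximates ALiBi attention. Their approximation guarantee extends to any bias that is exactly the collision probability of a hash family. This excludes even the Gaussian bias. Moreover, their bound on the number of masks is quadratic in a condition number that can be exponential in the logits. Their work leaves open the general question:
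\begin{center}
\emph{Which positional biases can be computed with a few calls to regular attention?}
\end{center}
We answer it for all bias matrices. The answer is positional LSH, provided that masks may carry row and column weights and the expectation is allowed some distortion.

Our structural result, Theorem~\ref{thm:main}, says that there is no other method. Every black-box reduction from biased to regular attention can be converted into such a hashing scheme. The reduction may be randomized, may choose each call from the exact answers to earlier calls, and may combine the answers arbitrarily. If it makes $s$ calls, the scheme has $s+1$ masks and distortion polynomial in $s$ and the logarithm of the context length.

Our algorithmic result, Theorem~\ref{thm:alg}, is the converse. Averaging over distorted masks would give the wrong output. We use the masks only to locate a key sampled from each biased attention row. The distortion then increases the number of calls and has no effect on the accuracy.

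The equivalence turns questions about all reductions into questions about a single matrix. We use it to prove lower bounds that match simple constructions. For convex and concave decays, the cost of an error-tolerant reduction is governed by the number of linear pieces needed to approximate the additive bias. Within this class, the biases that reduce cheaply are essentially the piecewise ALiBi ones.

\section{Our Results in Detail}\label{sec:results}

The context length is $n\ge2$. Query $i$ may attend to the keys in $J_i$, where $J_i=[n]$ in the non-causal case and $J_i=[i]$ in the causal case. All row sums and entrywise statements refer to pairs with $j\in J_i$. Unless stated otherwise, the results hold in both cases. We write $\norm{V}_{\max}$ for the largest absolute entry of $V$, and $C$ for universal constants.

\textbf{Attention with bias.}
An instance consists of queries and keys $q_i,k_j\in\R^d$ and values $V\in\R^{n\times d'}$. Let $A_{ij}=\exp(q_i^Tk_j/\sqrt d)$. A \emph{bias} is a nonnegative matrix $L$ with no zero row. Scaling a row does not change attention, so we assume that row $i$ has maximum $1$, attained at a key $o(i)$. The target output and the condition parameter of \cite{WW26} are
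\[
T^\star_i=\frac{\sum_jA_{ij}L_{ij}V_j}{\sum_jA_{ij}L_{ij}},
\qquad
\beta^\star=\min_i\frac{\sum_jA_{ij}L_{ij}}{\sum_jA_{ij}}.
\]
If all logits lie in $[-R,R]$, then $\beta^\star\ge e^{-2R}/n$.

\textbf{Masks and calls.}
A \emph{mask} is a binary matrix $H_{ij}=\mathbf 1\{h(i)=g(j)\}$, where $h$ and $g$ hash the query and key positions. Its \emph{blocks} are the sets $h^{-1}(a)\times g^{-1}(a)$. A \emph{weighted mask} has entries $u_iH_{ij}x_j$ with $u,x\in\R^n$.

A \emph{call} specifies a mask $H$ and a vector $x\in\R^n$, and returns $\sum_jA_{ij}H_{ij}x_j$ for every $i$. This is regular attention inside each block with values $x$, multiplied by the softmax normalizer. If regular attention on $m$ queries and keys takes time $t(m)$, with $t$ superadditive, then a call takes time at most $t(2n)$. When $g(j)=j$ we speak of a \emph{score mask}, and if also $x=\mathbf 1$, of a \emph{score call}. A score call evaluates one chosen entry of $A$ per row.

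\begin{definition}\label{def:red}
An \emph{exact $(s,\beta)$-reduction} for $L$ is a randomized procedure that receives one value column $V\in[-1,1]^n$, makes at most $s\ge1$ adaptive calls, and outputs $\widehat T$. For every instance with $\beta^\star\ge\beta$ and every row $i$, it satisfies $|\widehat T_i-T^\star_i|\le0.1$ with probability at least $0.9$.

For $\xi\in(0,1]$, the reduction is \emph{$\xi$-stable} if this remains true when every answer, except those of score calls, may be off by up to $\xi\sum_jA_{ij}H_{ij}|x_j|$.
\end{definition}

The reduction knows $L$ and may use arbitrary Borel maps between calls. It is black-box: it sees the queries and keys only through calls, and it works for every $d$. Stability is what one needs in order to answer calls with an approximate routine, after moving $\ln|x_j|$ into an extra key coordinate.

\textbf{Positional LSH with distortion.}
For a floor $\eta\in(0,1]$, write $\bar L_{ij}=\max\{L_{ij},\eta\}$.

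\begin{definition}\label{def:scheme}
Let $\kappa\ge1$. An \emph{$(s,\kappa,\eta)$-scheme} for $L$ is a random sum $M$ of $s$ weighted masks such that
\begin{align}
\Pr\big[|M_{ij}|\ge L_{ij}\big]&\ge 1/8 &&\text{whenever }L_{ij}\ge\eta,\label{eq:cover}\\
\E|M_{ij}|&\le\kappa\bar L_{ij} &&\text{for all }i,j.\label{eq:dist}
\end{align}
We call $\kappa$ its \emph{distortion}. The scheme is \emph{positive} if all weights are nonnegative.
\end{definition}

An exact positional LSH in the sense of \cite{WW26} gives a positive $(\lceil8/\eta\rceil,2,\eta)$-scheme, by taking twice the empirical mean and applying a Chernoff bound. Our first theorem says that every reduction gives a scheme.

\begin{theorem}[completeness of positional LSH]\label{thm:main}
Let $L$ be any bias and let $\eta\in(0,1]$.
\begin{enumerate}
\item If $L$ has an exact $(s,\eta/2)$-reduction, then it has an $(s+1,\,Cs^3\log^4n,\,\eta)$-scheme.
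\item If $L$ has a $\xi$-stable $(s,\eta/2)$-reduction, then it has a positive $(s+1,\,15s/\xi,\,\eta)$-scheme.
\end{enumerate}
Every mask of the scheme is a score mask or a mask that the reduction may call.
\end{theorem}

Conversely, every scheme gives a reduction, with a stronger guarantee than Definition~\ref{def:red} asks for.

\begin{theorem}[attention from a distorted scheme]\label{thm:alg}
Let $L$ have an $(s,\kappa,\eta)$-scheme, let $\varepsilon,\delta\in(0,1)$, and put $\lambda=C\log(nd'/(\varepsilon\delta))$. There is an algorithm with $O(s\kappa\varepsilon^{-2}\lambda^5)$ calls that, on each instance with $\beta^\star\ge4\eta/\varepsilon$, achieves
\[
\norm{\widehat T-T^\star}_{\max}\le\varepsilon\norm V_{\max}
\]
with probability at least $1-\delta$. It has two rounds. The first is chosen independently of the instance and uses the masks of the scheme. The second consists of score calls. If the scheme is positive, the algorithm is $\frac12$-stable.
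\end{theorem}

Apart from sampling the scheme, the algorithm spends $O(n)$ operations and lookups of $L$ per call, and $O(nd'\varepsilon^{-2}\lambda)$ operations on averaging values. The two theorems give the characterization.

\begin{corollary}\label{cor:iff}
For any sequence of biases $L=L_n$ and thresholds $\beta=\beta_n\in(0,1/2]$:
\begin{enumerate}
\item $L$ has an exact $(\polylog n,\beta)$-reduction if and only if it has a $(\polylog n,\polylog n,\beta)$-scheme.
\item $L$ has a $(1/\polylog n)$-stable $(\polylog n,\beta)$-reduction if and only if it has a positive $(\polylog n,\polylog n,\beta)$-scheme.
\item Both statements hold with $n^{o(1)}$ in place of $\polylog n$. The stable case is then also equivalent to the existence of one fixed sum $M$ of $n^{o(1)}$ nonnegatively weighted masks with
\[
\max\{L_{ij},\beta\}\le M_{ij}\le n^{o(1)}\max\{L_{ij},\beta\}\qquad\text{for all }i,j.
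\]
\end{enumerate}
\end{corollary}

\textbf{Relative biases.}
Let $L_{ij}=e^{\phi(|i-j|)}$, where $\phi$ is nonincreasing and $\phi(0)=0$. Let $D(\eta)$ be the largest $t<n$ with $e^{\phi(t)}\ge\eta$. Let $N(m)$ be the least number of intervals partitioning $\{0,\dots,m\}$ such that, on each of them, $\phi$ is within $1$ of an affine function.

\begin{theorem}[the cost of a decaying bias]\label{thm:rel}
Let $L$ be as above.
\begin{enumerate}
\item $L$ has a positive $(O(N(D(\eta))\log n),e^2,\eta)$-scheme whose blocks have sides at most $D(\eta)+1$.
\item If $\phi$ is convex or concave, then every $\xi$-stable $(s,\eta/2)$-reduction for $L$ has
\[
s=\Omega\!\left(\frac{N(m)}{\log(n/\xi)}\right),\qquad m=\min\{\lfloor n/2\rfloor,D(\eta^{1/3})\}.
\]
\end{enumerate}
\end{theorem}

Cutting $\phi$ at its level sets gives $N(D(\eta))\le1+\ln(1/\eta)$. So for every decaying bias, the Gaussian included, the number of calls is logarithmic in $1/\beta^\star$. For ALiBi we have $N=1$, and it depends on neither $\beta^\star$ nor the slope.

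Now fix $p\in(0,2]\setminus\{1\}$ and let $\phi(t)=-t^p$. Since $|\phi''(t)|=\Theta(t^{p-2})$, a piece near $t$ has length $\Theta(t^{1-p/2})$, and $N(m)=\Theta(m^{p/2})$. A stable reduction for all instances therefore takes $\widetilde\Theta(n^{p/2})$ calls, even for $\xi=1/\mathrm{poly}(n)$. For $p<1$ these biases do have an exact LSH \cite{GW26}. Exact LSH is thus neither necessary nor sufficient for a cheap reduction.

\section{From Reductions to Positional LSH}\label{sec:converse}

We prove Theorem~\ref{thm:main}. We run the reduction on an instance whose logits cancel the bias. The reduction would have to notice a heavy entry planted anywhere in this instance, so its calls must be sensitive to every entry. After normalization, these calls become the masks of the scheme.

\subsection{Planting a Heavy Entry}

Every positive matrix $A$ comes from an instance with $d=n$. Let $y$ be a positive matrix with row sums at most $B$, and let $H^o_{ij}=\mathbf1\{j=o(i)\}$, which is a score mask. The \emph{null instance} with background $y$ is
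\[
\tilde y=y+BH^o,\qquad A_{ij}=\tilde y_{ij}/\bar L_{ij},
\]
with uniformly random values $v\in\{\pm1\}^n$. A pair $(i,j)$ is a \emph{target} if $L_{ij}\ge\eta$ and $j\ne o(i)$. Its \emph{planted instance} is obtained by adding $4B$ to $\tilde y_{ij}$.

\begin{lemma}\label{lem:plant}
Fix an $(s,\eta/2)$-reduction and a target $(i,j)$, and let $\mathcal E$ be the event $v_j\widehat T_i\le0.1$. Then $\mathcal E$ has probability at least $0.45$ on the null instance and at most $0.1$ on the planted instance.
\end{lemma}
\begin{proof}
The biased weight $A_{ik}L_{ik}$ is at most $\tilde y_{ik}$, with equality when $L_{ik}\ge\eta$. In both instances such keys carry at least half of each row of $\tilde y$. Also $A\le\tilde y/\eta$. Hence $\beta^\star\ge\eta/2$.

With probability $1/2$ we have $v_j=-v_{o(i)}$. On the null instance this implies $v_jT^\star_i\le0$, because $o(i)$ has at least half of the biased weight. On the planted instance $j$ has at least two thirds of the biased weight, so $v_jT^\star_i\ge1/3$. Both claims now follow from Definition~\ref{def:red}.
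\end{proof}

\subsection{From Average to Entrywise Distortion}

Call $\nu=(\nu_i)_{i\in[n]}$ \emph{admissible} if each $\nu_i$ is a probability vector on $J_i$ with entries at least $1/(2n)$.

\begin{lemma}\label{lem:minimax}
Let $\kappa_0\ge1$. Suppose that for every admissible $\nu$ there is a random sum $M$ of $s$ weighted masks that satisfies \eqref{eq:cover} and, in every outcome,
\begin{equation}\label{eq:avg}
\sum_j\nu_{ij}|M_{ij}|/\bar L_{ij}\le\kappa_0\qquad\text{for all }i.
\end{equation}
Then a finite mixture of these random sums is an $(s,3\kappa_0,\eta)$-scheme.
\end{lemma}
\begin{proof}
Mixtures preserve \eqref{eq:cover}. Let $\mathcal C$ be the convex hull of the vectors $(\E|M_{ij}|/\bar L_{ij})_{i,j}$, over all admissible $\nu$. Suppose that $\mathcal C$ misses the open convex set of vectors with all entries below $3\kappa_0$. A separating functional $\pi$ must be nonnegative. After normalizing $\pi$ to a distribution on pairs, we get $\langle\pi,c\rangle\ge3\kappa_0$ for all $c\in\mathcal C$.

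Let $\nu_i$ be the average of $\pi(\cdot\mid i)$ and the uniform distribution on $J_i$, or just the latter if row $i$ has no mass. This $\nu$ is admissible. By \eqref{eq:avg}, its vector $c$ has $\langle\pi,c\rangle\le2\kappa_0$, a contradiction.
\end{proof}

For the rest of the section, fix an admissible $\nu$. We may assume that the reduction makes exactly $s$ calls $(H^t,x^t)$, and that it is defined on all sequences of answers.

\subsection{Stable Reductions}

Take $y=\nu$ and $B=1$, and run the reduction on the null instance with exact answers. Put $Z^t_i=\sum_kA_{ik}H^t_{ik}|x^t_k|$ and
\[
M_{ij}=H^o_{ij}+\sum_{t=1}^su^t_iH^t_{ij}|x^t_j|.
\]
Here $u^t_i=0$ if $Z^t_i=0$. Otherwise $u^t_i=\bar L_{ik}$ for a score call that evaluates $A_{ik}$, and $u^t_i=4/(\xi Z^t_i)$ for any other call. Since $\nu_{ik}/\bar L_{ik}\le A_{ik}$, each call adds at most $4/\xi$ to the left side of \eqref{eq:avg}. So \eqref{eq:avg} holds with $\kappa_0=5s/\xi$.

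The pairs $(i,o(i))$ are covered by $H^o$. Let $(i,j)$ be a target, and suppose that $M_{ij}<L_{ij}$. Then no score call evaluated $A_{ij}$, and every other call has $4H^t_{ij}|x^t_j|/L_{ij}\le\xi Z^t_i$. The left side is the amount by which planting changes the answer. Hence all answers of this run are also legal on the planted instance.

On the planted instance, answer each call as on the null instance whenever that is legal, and exactly otherwise. With the same randomness, the two runs coincide on the event $M_{ij}<L_{ij}$. Lemma~\ref{lem:plant} gives $\Pr[M_{ij}\ge L_{ij}]\ge0.45-0.1$. Thus \eqref{eq:cover} holds, and Lemma~\ref{lem:minimax} proves item 2.

\subsection{Exact Reductions}\label{sec:exact}

Exact answers reveal any change to a fixed background, so the background itself must now hide the planted entry. We build it from random grains at all scales. This makes every linear measurement $f$ fluctuate roughly at the scale of
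\[
\norm f_{\nu_i}=\sum_k\nu_{ik}|f(k)|.
\]
We also add Gaussian noise, which prevents an adaptive reduction from finding and avoiding the grains. We may assume $s\le n$, since $L$ is a sum of $n$ weighted score masks.

\textbf{The background.}
Set
\[
\ell=\lceil\log_2(2n)\rceil,\quad U=\lceil Cs\ln n\rceil,\quad\Lambda=\ln(900n^2U),\quad B=2\Lambda n(\ell+2)U.
\]
In each row $i$ and for each level $r=0,\dots,\ell$, create $2^rU$ \emph{grains}. A grain $p$ of level $r$ has weight $w_p=n2^{-r}$, a location $k_p\sim\nu_i$, and a noise variable $\zeta_p$ with density $\frac12e^{-|x|}$. Let $G_{ik}$ be standard Gaussians. All these variables are independent. Define
\[
y_{ik}=\Lambda+G_{ik}+\sum_{p\text{ in row }i:\ k_p=k}w_p(\Lambda+\zeta_p).
\]
There are at most $9n^2U$ noise variables. So the event $\mathcal G$ that they are all below $\Lambda$ in absolute value has probability at least $0.99$. On $\mathcal G$, the matrix $y$ is positive with row sums at most $B$. Outside $\mathcal G$ we still answer calls by the same linear formula.

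Fix a target $(i,j)$, and write $\Pr_0$ and $\Pr_1$ for the null and planted experiments. Lemma~\ref{lem:plant} gives
\begin{equation}\label{eq:test}
\Pr\nolimits_0[\mathcal E\cap\mathcal G]\ge0.44,\qquad\Pr\nolimits_1[\mathcal E]\le0.11.
\end{equation}
The answer to call $t$ in row $i$ is $\langle c_t,\tilde y_i\rangle$, where $c_t(k)=H^t_{ik}x^t_k/\bar L_{ik}$. Let $W_i$ be the span of $c_1,\dots,c_s$. Say that the target is \emph{exposed} if
\[
|f(j)|>\tau\norm f_{\nu_i}\quad\text{for some }f\in W_i,\qquad\text{where }\tau=\frac{n}{40B(2\ell+1)}.
\]
Note that $1/\tau=O(s\log^4n)$.

\begin{lemma}\label{lem:exposed}
In the null experiment, each target is exposed with probability at least $1/4$.
\end{lemma}
\begin{proof}
We condition on the reduction's randomness, on $v$, and on all rows other than $i$. The bounds \eqref{eq:netprob} and \eqref{eq:shift} below are proved under this conditioning and then averaged.

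\emph{Step 1: the law of the answers.}
Let $f_t$ be the normalized component of $c_t$ orthogonal to $c_1,\dots,c_{t-1}$, and let $z_t=\langle f_t,\tilde y_i\rangle$. If that component vanishes, set $f_t=0$ and draw $z_t$ independently and uniformly from $[0,1]$. Then $f_t$ is a function of $z_1,\dots,z_{t-1}$. The space $W_i=W(z)$ and the event $\mathcal E$ are functions of $z$. These functions are the same in both experiments.

Write $\tilde y_i=\mu+G_i$ and condition on $\mu$. Given $z_1,\dots,z_{t-1}$, the component of $G_i$ orthogonal to $f_1,\dots,f_{t-1}$ is still a standard Gaussian. So $z$ has density
\[
\rho(z;\mu)=\prod_{t:\,f_t\ne0}\varphi\big(z_t-\langle f_t,\mu\rangle\big)\prod_{t:\,f_t=0}\mathbf1_{[0,1]}(z_t),
\]
where $\varphi$ is the standard Gaussian density. We use two facts about $\rho$. It is at most $1$, and for fixed $z$ it depends on $\mu$ only through the inner products of $\mu$ with $W(z)$.

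\emph{Step 2: the reduction cannot avoid the grains.}
Say that the grains of row $i$ are a \emph{net} for a subspace $W$ if the following holds for every level $r$. Each set $\{k:|f(k)|>a\}$ with $f\in W$, $a\ge0$ and $\nu_i$-measure at least $2^{-r}$ contains the location of a grain of level $r$.

Fix $W$ of dimension at most $s$. Such a set is determined by the signs of at most $2n$ linear forms in $(f,a)$. By the standard face count for hyperplane arrangements, there are at most $(4n+1)^{s+1}$ such sets. Level $r$ misses a given set of measure at least $2^{-r}$ with probability at most $e^{-U}$. So the grains fail to be a net for $W$ with probability at most $q=(\ell+1)(4n+1)^{s+1}e^{-U}$.

In the null experiment, $\mathcal G$ implies $\norm{\tilde y_i}_2\le2B$ and hence $z\in[-2B,2B]^s$. Since $\rho\le1$, Fubini's theorem gives
\begin{equation}\label{eq:netprob}
\Pr\nolimits_0[\mathcal G,\text{ not a net for }W_i]\le\int_{[-2B,2B]^s}\Pr[\text{not a net for }W(z)]\,dz\le(4B)^sq\le0.01.
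\end{equation}
The last step holds when the constant in $U$ is large, since $\ln B=O(\ln n+\ln C)$.

Next, if the grains are a net for $W$, then
\begin{equation}\label{eq:netnorm}
\norm f_{\nu_i}\le\frac{2\ell+1}{n}\max_pw_p|f(k_p)|\qquad\text{for all }f\in W.
\end{equation}
Indeed, let $a=\frac1n\max_pw_p|f(k_p)|$. The set $S_r=\{k:|f(k)|>2^ra\}$ contains no grain of level $r$, so $\nu_i(S_r)<2^{-r}$. In particular $S_\ell$ is empty, by admissibility. Therefore $\norm f_{\nu_i}\le a+\sum_{r<\ell}2^{r+1}a\,\nu_i(S_r)\le(2\ell+1)a$.

\emph{Step 3: the grains can imitate an unexposed target.}
Condition also on the grain locations, and let $\mu(\zeta)$ be the value of $\mu$ in the null experiment. The densities of $z$ in the two experiments are
\[
p_0(z)=\E_\zeta\,\rho(z;\mu(\zeta)),\qquad p_1(z)=\E_\zeta\,\rho(z;\mu(\zeta)+4Be_j).
\]
Fix $z$ such that the grains are a net for $W(z)$ and the target is not exposed. By \eqref{eq:netnorm} and the choice of $\tau$,
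\[
4B|f(j)|\le0.1\max_pw_p|f(k_p)|\qquad\text{for all }f\in W(z).
\]
By the Hahn--Banach theorem there is a vector $\Delta$ with $\norm\Delta_1\le0.1$ such that $4Bf(j)=\sum_p\Delta_pw_pf(k_p)$ for all $f\in W(z)$. Hence $\rho(z;\mu(\zeta)+4Be_j)=\rho(z;\mu(\zeta+\Delta))$ for every $\zeta$. A shift by $\Delta$ changes the joint density of $\zeta$ by a factor of at most $e^{0.1}$. So $p_0(z)\le e^{0.1}p_1(z)$. Integrating over such $z$ and using \eqref{eq:test},
\begin{equation}\label{eq:shift}
\Pr\nolimits_0[\mathcal E,\text{ a net for }W_i,\text{ not exposed}]\le e^{0.1}\Pr\nolimits_1[\mathcal E]\le0.13.
\end{equation}
By \eqref{eq:test}, \eqref{eq:netprob} and \eqref{eq:shift}, the target is exposed with probability at least $0.44-0.01-0.13$.
\end{proof}

\textbf{Building the scheme.}
Run the null experiment once. For each $i$, take an Auerbach basis $b_{i,1},b_{i,2},\dots$ of $(W_i,\norm\cdot_{\nu_i})$. This is a basis of unit vectors in which all coefficients of any $f$ are at most $\norm f_{\nu_i}$ in absolute value. It is found by maximizing a determinant over a compact set, so it can be chosen measurably. With independent random signs $\sigma_0,\dots,\sigma_s$, define
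\[
M_{ij}=\sigma_0H^o_{ij}+\frac s\tau\,\bar L_{ij}\sum_a\sigma_ab_{i,a}(j).
\]
Row $i$ of the second term is a linear combination of the rows $(H^t_{ik}x^t_k)_k$. Its coefficients serve as row weights, so $M$ is a sum of $s+1$ weighted masks. Condition \eqref{eq:avg} holds with $\kappa_0=1+s^2/\tau=O(s^3\log^4n)$.

If $(i,j)$ is exposed, then $\sum_a|b_{i,a}(j)|>\tau$, so some summand of $M_{ij}$ has absolute value at least $L_{ij}$. The same is true when $j=o(i)$. With probability at least $1/2$, the sign of that summand agrees with the sign of the remaining sum. Lemma~\ref{lem:exposed} now gives \eqref{eq:cover}, and Lemma~\ref{lem:minimax} completes the proof of Theorem~\ref{thm:main}.\qed

\section{The Approximation Algorithm}\label{sec:alg}

We prove Theorem~\ref{thm:alg} and then Corollary~\ref{cor:iff}. All rows share the same calls. For the analysis, fix a row $i$ and put
\[
y_j=A_{ij}L_{ij}\mathbf1\{L_{ij}\ge\eta\},\quad Y=\sum_jy_j,\quad Y^\star=\sum_jA_{ij}L_{ij},\quad\bar Y=\sum_jA_{ij}\bar L_{ij}.
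\]
We have $Y\le Y^\star\le\bar Y$ and $\bar Y-Y\le\eta\sum_jA_{ij}\le\varepsilon Y^\star/4$. So $\bar Y\le2Y$, and the distribution $y/Y$ is within total variation distance $\varepsilon/4$ of the biased attention row.

Draw independent standard exponentials $E_1,\dots,E_n$. The maximizer $j^*$ of $y_j/E_j$ has law $y/Y$, and the maximum is distributed as $Y/E_1$. Our goal is to find $j^*$.

\textbf{Finding the sample.}
Perform $\lceil16\lambda\rceil$ independent trials. In each, draw $M$ from the scheme and a uniformly random map $\pi:[n]\to[P]$, where $P=\lceil960\kappa\lambda^2\rceil$. Let $z_j=A_{ij}M_{ij}/E_j$. For each bucket $a\in[P]$, each bit position $r$ of a key index, and each $b\in\{0,1\}$, compute
\[
S_{a,r,b}=\sum_{j:\ \pi(j)=a,\ \mathrm{bit}_r(j)=b}z_j.
\]
One such sum takes $s$ calls for all rows together, since the restriction on $j$ and the factor $1/E_j$ go into the key weights. For each bucket, the row nominates the key whose $r$th bit is the $b$ with the larger $|S_{a,r,b}|$.

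In the second round, score calls evaluate $y_j$ for all nominees in $J_i$. The row returns the nominee that maximizes $y_j/E_j$, or $o(i)$ if there is none. It returns $j^*$ whenever $j^*$ is nominated.

\begin{lemma}\label{lem:find}
The key $j^*$ is nominated with probability at least $1-3e^{-\lambda}$.
\end{lemma}
\begin{proof}
Let $p_j=A_{ij}\bar L_{ij}/\bar Y$ and $X=\sum_j\min\{1,p_j/E_j\}$. Direct integration gives $\E\min\{1,p_j/E_j\}\le p_j(2+\ln(1/p_j))$, so $\E X\le2+\ln n\le\lambda$. The summands are independent and lie in $[0,1]$. Hence $\E e^X\le e^{2\lambda}$ and $\Pr[X>3\lambda]\le e^{-\lambda}$. Also $y_{j^*}/E_{j^*}\ge\theta:=Y/\lambda$ except with probability $e^{-\lambda}$. Fix exponentials for which both bounds hold.

Consider one trial. By \eqref{eq:dist}, Jensen's inequality and $\bar Y\le2Y$,
\[
\E\min\{1,|z_j|/\theta\}\le\min\{1,2\kappa\lambda p_j/E_j\}\le2\kappa\lambda\min\{1,p_j/E_j\}.
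\]
So the sum of $\min\{1,|z_j|/\theta\}$ over the other keys in the bucket of $j^*$ has expectation at most $6\kappa\lambda^2/P\le1/160$. With probability at least $15/16$ this sum is at most $1/10$, and then those keys have $\sum|z_j|\le\theta/10$. By \eqref{eq:cover}, $|z_{j^*}|\ge\theta$ with probability at least $1/8$. Both events hold with probability at least $1/16$.

When they do, for every bit position the half of the bucket containing $j^*$ has $|S|\ge0.9\theta$, and the other half has $|S|\le0.1\theta$. So $j^*$ is nominated. For a positive scheme, errors with $\xi=1/2$ multiply each $S$ by a factor in $[1/2,3/2]$, which preserves these comparisons. All trials fail with probability at most $e^{-\lambda}$.
\end{proof}

\textbf{Accuracy and cost.}
Repeat the procedure $m=\lceil8\lambda/\varepsilon^2\rceil$ times in parallel, and let $\widehat T_i$ be the average of the values of the returned keys. The $m$ true maximizers are i.i.d.\ with law $y/Y$. The mean value under this law is within $\frac\varepsilon2\norm V_{\max}$ of $T_i^\star$ in each coordinate. By Hoeffding's inequality, each coordinate of the average is within $\frac\varepsilon2\norm V_{\max}$ of that mean, except with probability $2e^{-\lambda}$. The total failure probability is at most $n(3m+2d')e^{-\lambda}\le\delta$. The number of calls is $O(m\lambda Ps\log n)=O(s\kappa\varepsilon^{-2}\lambda^5)$. This proves Theorem~\ref{thm:alg}.\qed

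\begin{proof}[Proof of Corollary~\ref{cor:iff}]
The floor of a scheme can be lowered. Let $M$ be an $(s,\kappa,\eta)$-scheme and let $\eta'\le\eta$. Then $2M+\sigma\eta\mathbf1\mathbf1^T$ is an $(s+1,(2\kappa+1)\eta/\eta',\eta')$-scheme, where $\sigma$ is a random sign, or $\sigma=1$ in the positive case. Constant factors in the floor therefore do not matter. The equivalences with schemes follow from Theorems~\ref{thm:main} and~\ref{thm:alg}, with $\varepsilon=\delta=0.1$.

A fixed matrix as in item 3 is a positive scheme. Conversely, take a positive $(s,\kappa,\beta)$-scheme. Add $r=\lceil8\ln(2n^2)\rceil$ independent copies of it to $\beta\mathbf1\mathbf1^T$. The sum is at least $\bar L$ everywhere with probability at least $1/2$. Conditioning on this gives a random sum $F=\sum_tF_t$ of $s'=rs+1$ weighted masks with $F\ge\bar L$ and $\E F\le3r\kappa\bar L$.

Take $k$ independent copies $F^1,\dots,F^k$. The sum over $(i,j)$ of $\prod_a(F^a_{ij}/\bar L_{ij})$ has expectation at most $n^2(3r\kappa)^k$. Fix an outcome in which it is at most this bound, and set
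\[
M_{ij}=\prod_{a=1}^k\sum_{t=1}^{s'}\big((F^a_t)_{ij}\big)^{1/k}.
\]
Expanding the product gives $(s')^k$ weighted masks, whose hash functions are concatenations of the original ones. The $a$th factor lies between $(F^a_{ij})^{1/k}$ and $s'(F^a_{ij})^{1/k}$. Hence $\bar L\le M\le3r\kappa(s')^kn^{2/k}\bar L$. If $s,\kappa=n^{o(1)}$, then $k=\lceil\sqrt{\log n/\log s'}\rceil$ gives item 3.
\end{proof}

\section{The Cost of Relative Biases}\label{sec:rel}

\subsection{Proof of Theorem~\ref{thm:rel}}

\textbf{Upper bound.}
Consider a piece $[a,b]$ on which $|\phi(t)-\alpha t-\gamma|\le1$. On the band $a\le i-j\le b$, the quantity $e^{\alpha(i-j)+\gamma+1}$ lies between $L_{ij}$ and $e^2L_{ij}$, and it is a row weight times a key weight. The keys of row $i$ in this band form an interval, which splits into at most two dyadic intervals of each length. For each length, hash each key to the dyadic interval containing it, and hash query $i$ to its first or second interval of that length, if it has one. This partitions the band into $O(\log n)$ masks with block sides at most $b-a+1$. Sum over the pieces of $\{0,\dots,D(\eta)\}$. In the non-causal case, treat $j>i$ symmetrically.

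\textbf{Lower bound.}
We may assume $s<n$. By Theorem~\ref{thm:main}, it suffices to show that a positive $(s,\kappa,\eta)$-scheme with $s\le n$ has $s=\Omega(N(m)/\Lambda)$, where now $\Lambda=2\ln(16n^3\kappa)$.

The \emph{deviation} of an integer interval is the largest distance between $\phi$ and its chord on that interval. Let $t_1=0$. Let $t_{k+1}\le m$ be the least integer for which $[t_k,t_{k+1}]$ has deviation greater than $\Lambda$, and stop at $t_r$ when there is none. The intervals $[t_k,t_{k+1}-1]$ and $[t_r,m]$ have deviation at most $\Lambda$. On each of them, $\phi$ minus its chord has two monotone parts, so it splits into at most $\Lambda+2$ pieces of oscillation at most $2$. Hence $N(m)\le(\Lambda+2)r$.

We show that $s\ge r/64$. Assume $r\ge2$. Then $\phi$ varies by more than $\Lambda$ on $[0,m]$, so $\frac13\ln(1/\eta)>\Lambda$.

Call $(i,j)$ \emph{special} if $i-j\in\{t_1,\dots,t_r\}$. There are at least $rn/2$ special pairs. By Markov's inequality, $M\le16n^2\kappa\bar L$ holds everywhere with probability at least $15/16$. By \eqref{eq:cover}, some outcome satisfies this bound and has $M_{ij}\ge L_{ij}$ for at least $rn/32$ special pairs. Assign each of these pairs to a block of one mask whose weights satisfy $u_ix_j\ge L_{ij}/n$. We claim that a block $I\times J$ receives at most $|I|+|J|$ pairs. Summing over all blocks then gives $rn/32\le2ns$.

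Suppose that a block receives more. Mark the pair with the smallest key in each row. In each column, mark the pair with the largest query if $\phi$ is concave, and the one with the smallest query otherwise. Some assigned pair $(i,j)$ is unmarked. So the block also received pairs $(i,j-a)$ and $(i+b,j)$, where $a>0$, and where $b>0$ in the concave case and $b<0$ in the convex case. The fourth corner $(i+b,j-a)$ lies below the diagonal, since $i+b\ge j$. The block has rank one, so
\[
L_{i,j-a}L_{i+b,j}\le n^2(u_ix_j)(u_{i+b}x_{j-a})\le e^\Lambda L_{ij}\bar L_{i+b,j-a}.
\]
With $t=i-j$, this reads
\begin{equation}\label{eq:minor}
\phi(t+a)+\phi(t+b)-\phi(t)-\max\{\phi(t+a+b),\ln\eta\}\le\Lambda.
\end{equation}
If the maximum were $\ln\eta$, the left side would be at least $\frac13\ln(1/\eta)>\Lambda$. So the maximum is $\phi(t+a+b)$.

The slopes $\phi'(x)=\phi(x+1)-\phi(x)$ are monotone. Let $S$ be the shorter of the interval between $t$ and $t+a$ and the interval between $t$ and $t+b$. Let $h$ be $b$ in the first case and $a$ in the second. The left side of \eqref{eq:minor} equals $\sum_x|\phi'(x)-\phi'(x+h)|$, summed over the unit steps $[x,x+1]\subseteq S$. The shift by $h$ moves all these steps to one side of $S$. So a single number $\alpha$ lies between $\phi'(x)$ and $\phi'(x+h)$ for all of them. Thus $\phi(x)-\alpha x$ has total variation at most $\Lambda$ on $S$, and every subinterval of $S$ has deviation at most $\Lambda$. But the endpoints of $S$ are distinct points among $t_1,\dots,t_r$, so $S$ contains some $[t_k,t_{k+1}]$. This contradiction proves the claim.\qed

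\subsection{A Relative Bias That Is Hard for Exact Reductions}

Without monotonicity, polynomially many calls can be necessary even with exact arithmetic and a polynomial condition number.

\begin{proposition}\label{prop:hard}
For all large $n$ there is a binary bias $L_{ij}=w(|i-j|)$ for which every exact $(s,n^{-5})$-reduction has $s=\Omega(\sqrt n/\log^2n)$.
\end{proposition}
\begin{proof}
Let $a=\lfloor\sqrt{n/2}\rfloor$. Consider the $2^{a^2}$ biases with $w(0)=1$, arbitrary bits $w(1),\dots,w(a^2)$, and zeros beyond. Each of these bits appears once in the submatrix with rows $a^2+1,\dots,a^2+a$ and columns $a,2a,\dots,a^2$.

Suppose that all these biases have reductions with $s\le\sqrt n$ calls. By Theorem~\ref{thm:main}, each has an $(s+1,n^2,2n^{-5})$-scheme. Draw $r=\lceil16\ln n\rceil$ copies of it. By \eqref{eq:cover}, \eqref{eq:dist} and a union bound, in some outcome an entry of the submatrix is $1$ exactly when one of the copies has $M_{ij}^2\ge1$.

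On the submatrix, each of the $r(s+1)$ masks has at most $(2a)^{2a}$ possibilities and $2a$ real weights. Given the masks, $w$ is determined by the signs of $ra^2$ quartic polynomials in the weights. A family of $k$ quartic polynomials in $e$ variables has at most $(Ck)^e$ sign patterns \cite{War68,PR93}. Hence $2^{a^2}\le n^{O(ars)}$, which gives the bound.
\end{proof}

\section{Generality: Embeddings, Metrics and Signs}\label{sec:gen}

\emph{Other kinds of calls.}
The proofs of Theorems~\ref{thm:main} and~\ref{thm:alg} only rescale the rows and columns of masks and add score masks. They therefore hold verbatim when masks are replaced by any family of nonnegative matrices that contains the score masks. One may restrict the other masks to short or contiguous blocks, as in \cite{WW26}. One may also let each call append positional embeddings $a_i,b_j\in\R^p$ to the queries and keys, which replaces $H_{ij}$ by $H_{ij}e^{\langle a_i,b_j\rangle}$. This characterizes the biases that masks and embeddings can simulate together. The lower bounds of Section~\ref{sec:rel} concern the calls of Section~\ref{sec:results}. For example, one embedding coordinate and key weights represent the Gaussian bias exactly.

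\emph{Biases with no structure.}
If all entries of $L$ are at least $1/\kappa$, the all-ones mask is a positive $(1,\kappa,\eta)$-scheme for every $\eta$. So every learned additive bias of bounded range reduces to regular attention with polylogarithmic overhead.

\emph{Arbitrary geometry.}
The logarithmic KERPLE bias \cite{CFRR22} is a power law in the distance. It remains reducible when the positions form an image, a mesh or an arbitrary graph.

\begin{proposition}
Fix $\alpha>0$, and let $\operatorname{dist}$ be any metric on $[n]$, of diameter $\Delta$. For every $\eta$, the bias $L_{ij}=(1+\operatorname{dist}(i,j))^{-\alpha}$ has a positive $(O(\log(2+\Delta)),O_\alpha(\log^\alpha n),\eta)$-scheme.
\end{proposition}
\begin{proof}
By Bartal's theorem \cite{Bar96}, for each $k$ there is a random partition into parts of diameter at most $C2^k\log n$ that keeps any pair at distance at most $2^k$ together with probability at least $1/2$. Let $H^k$ be its mask, and let $M=\sum_k2^{-\alpha(k-1)}H^k$ over $0\le k\le\lceil\log_2(1+\Delta)\rceil$. The scale with $2^{k-1}<1+\operatorname{dist}(i,j)\le2^k$ gives \eqref{eq:cover}. Only scales with $2^k=\Omega((1+\operatorname{dist}(i,j))/\log n)$ contribute to $M_{ij}$, and summing the geometric series gives \eqref{eq:dist}.
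\end{proof}

\emph{Signs matter.}
The two parts of Theorem~\ref{thm:main} describe different classes of biases. In the non-causal case, index the $n=2^k$ positions by subsets of $[k]$. Let $L_{ij}$ be $(|i\cap j|-\lfloor k/4\rfloor)^2$, normalized by rows. This matrix has rank $O(\log^2n)$, so that many exact calls suffice on all instances.

In contrast, for any $\xi>0$, a $\xi$-stable reduction for all instances needs $n^{\Omega(1)}$ calls. By the Frankl--R\"odl theorem \cite{FR87}, there is $c>0$ such that every rectangle with no pair satisfying $|i\cap j|=\lfloor k/4\rfloor$ has area at most $n^{2-2c}$. Apply Theorem~\ref{thm:main} with $\eta$ sufficiently small, which does not affect the distortion. Nonzero entries of $L$ are at least $k^{-2}$. As in Section~\ref{sec:rel}, in some outcome $\Omega(n^2)$ pairs have a mask weight $u_ix_j\ge\theta:=k^{-2}/(s+1)$, and no zero of $L$ has one.

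In a block $I\times J$, the pairs with $u_ix_j\ge\theta$ form a staircase. Each rectangle inside it has area at most $\min\{n^{2-2c},|I||J|\}\le n^{1-c}(|I|+|J|)$. Its $r$th longest row is at most $1/r$ times this bound, so its total area is at most $1+\ln n$ times the bound. Summing over blocks gives $s=\Omega(n^c/\log n)$.

\section{Related Work}

The positional LSH framework and the parameter $\beta^\star$ are due to Wolfson and Wagner \cite{WW26}. LSH for similarities goes back to Charikar \cite{Cha02}, and Gorodissky and Wagner \cite{GW26} study it for $p$-exponential kernels. Chierichetti et al.\ \cite{CKPT17} introduced multiplicative distortion for LSH. Our weighted masks are the spiky matrices of Hambardzumyan et al.\ \cite{HMRSS26}. Earlier algorithms for biased attention exploit a low-rank additive bias \cite{FlashBias}, or combine a structured bias with a low-rank attention kernel \cite{Cho22}. The complexity of regular attention itself is studied in \cite{AS23,GHSXY25,HC26}. We are not aware of an earlier necessary and sufficient condition for reducing one problem to the other.

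Theorem~\ref{thm:main} is in the spirit of the equivalences between sketches and embeddings for norms \cite{AKR15}, and between turnstile algorithms and linear sketches \cite{LNW14}. Gaussian noise is used to limit what adaptive measurements reveal in lower bounds for sparse recovery \cite{PW13}. The algorithm of Section~\ref{sec:alg} is assembled from known sketching tools: precision sampling with exponential variables \cite{AKO11,JW18}, and bit tests for heavy hitters \cite{CM05}. Bakshi et al.\ \cite{BIKSZ23} sample rows of a kernel matrix using an oracle for its sums. Backurs et al.\ \cite{BCIS18} use distorted partitions to estimate densities for polynomially decaying kernels.

\section{Conclusions and Limitations}

A bias reduces to regular attention precisely when it has a positional LSH scheme with few masks and small distortion. Up to polynomial changes in these parameters, every adaptive reduction can be replaced by one round of input-independent masks followed by individual scores.

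The characterization is for black-box reductions. Its hard instances have large head dimension, and it does not constrain algorithms that inspect the queries and keys. The scheme in Theorem~\ref{thm:main} is obtained by a minimax argument, and we give no efficient way to find a good scheme for a given matrix. A small number of calls yields near-linear time when the blocks are short or a fast routine for regular attention applies. Unlike the guarantee in \cite{WW26}, that of Theorem~\ref{thm:alg} holds with high probability for each instance, rather than for all instances at once. Its cost is polynomial in $1/\varepsilon$, and it remains open which biases allow a polylogarithmic dependence.

\end{document}
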